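# Weighted bootstrap percentile limits of arbitrary order of accuracy for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate the percentile method of the weighted bootstrap can be made by the choice of weights alone. For every degree $m$ and every $k$, we construct random weights for which the quantiles of the weighted U-statistic are confidence limits with coverage error $O(n^{-k})$. The law of the weights does not depend on the data, the kernel or the confidence level. The result holds for all non-degenerate kernels with sufficiently many moments, uniformly over levels bounded away from $0$, $1/2$ and $1$, and without any smoothness condition. The weights are signed and are not exchangeable. The latter feature is necessary: with arbitrary exchangeable weights, the largest error over an interval of levels is at least of order $n^{-1/2}$ for the mean of one of three smooth distributions.

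*AMS subject classifications:* primary 62E20, 62G09; secondary 60F05

*Keywords:* Weighted bootstrap; U-statistic; Percentile method; Coverage error; Edgeworth expansion

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution $F$ on an arbitrary measurable space, and a symmetric kernel $h$ of degree $m\ge1$. For an $m$-element set $I$ of indices, write $h_I=h(X_i:i\in I)$. The U-statistic
$$U_n=\binom nm^{-1}\sum_I h_I$$
estimates $\theta=Eh_I$. We put
$$g(x)=Eh(x,X_2,\dots,X_m)-\theta,\qquad \sigma^2=Eg^2(X_1),$$
and treat only the non-degenerate case $0<\sigma<\infty$.

By *weights* we mean an array $W=(W_I)$ of real random variables, independent of the data, whose average over $I$ equals one. The weighted bootstrap U-statistic is
$$U_W=\binom nm^{-1}\sum_I W_Ih_I. \tag{1}$$
The normalization makes $U_W$ equivariant under addition of a constant to $h$. Let $P^*$ and $E^*$ denote probability and expectation given the data. The percentile limit of level $\beta$ and its coverage error are
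$$q_W(\beta)=\inf\{x:P^*(U_W\le x)\ge\beta\},\qquad \Delta_n(\beta)=P\{\theta\le q_W(\beta)\}-\beta .$$

Wang and Jing [22] studied how the higher-order behaviour of such statistics depends on the weights. For $m=2$, under moment and smoothness conditions, they found weights that reproduce the distribution of $\sqrt n(U_n-\theta)/(2\sigma)$ up to $o(n^{-1/2})$. Their best remainder, $O(n^{-2/3}\log n)$, uses weights that are not of product form. Since $\sigma$ is unknown, these results do not by themselves give confidence limits of the same accuracy. With the usual weights, $\Delta_n(\beta)$ is typically of order $n^{-1/2}$; see Hall [9].

The established remedies add something to the weighting. Studentization gives second-order accuracy; see Helmers [14] for U-statistics, and Hall and Mammen [10], Barbe and Bertail [1] and Owen [19] for weighted schemes. Guillou [7] reaches third order for the studentized mean with weights fitted to the data. For smooth functions of means under Cramér's condition, any order can be reached by analytic correction (Hall [8]) or by nesting bootstraps (Hall and Martin [11], Lee and Young [16]). Cheaper forms of nesting are examined by Chang and Hall [5] and by He, Lam and Yan [13]. For general U-statistics, even an Edgeworth expansion with remainder $o(n^{-1})$ is delicate; see Bickel, Götze and van Zwet [2] and Bloznelis and Götze [3]. We know of no published confidence limit, bootstrap or otherwise, of arbitrary order of accuracy for general kernels.

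We show that the weights alone suffice. One law of weights gives $\Delta_n(\beta)=O(n^{-k})$ for every $\beta\ne1/2$ and every non-degenerate kernel with enough moments, lattice cases included. We also show that this cannot be achieved in the customary framework of exchangeable weights [1,18], where the error over an interval of levels cannot be reduced below order $n^{-1/2}$.

Section 2 states these two results. Section 3 gives an Edgeworth expansion of every order for a suitably weighted U-statistic. The proofs are in Section 4, and four auxiliary lemmas are in the Appendix.

## 2. Main results for weighted bootstrap percentile limits

Let $\mathcal H(p,M)$ be the class of pairs $(h,F)$, with $h$ of degree $m$, such that
$$0<\sigma<\infty,\qquad \|h_I-\theta\|_p\le M\sigma .$$
As usual, $\Phi$ and $\phi$ are the standard normal distribution function and density.

### 2.1. General weights

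**Theorem 2.1.** *Let $m,k\ge1$ be integers and let $\varepsilon>0$. There exist $p=p(m,k,\varepsilon)$ and weights, whose law depends only on $n,m,k,\varepsilon$, with the following properties. For every $M$ and every compact set $\Lambda\subset(0,1)\setminus\{1/2\}$,*
$$\sup_{\mathcal H(p,M)}\ \sup_{\beta\in\Lambda}|\Delta_n(\beta)|=O(n^{-k}), \tag{2}$$
$$\sup_{\mathcal H(p,M)}E\sup_x\left|P^*\left\{\frac{\sqrt n(U_W-U_n)}{m\sigma}\le x\right\}-\Phi(x)\right|\to0 . \tag{3}$$
*Moreover, $E\max_I|W_I|\le n^\varepsilon$ for all large $n$.*

Under a tail condition, one sequence of weights serves for all orders.

**Corollary 2.1.** *There exist weights, whose law depends only on $n$ and $m$, such that $E\max_I|W_I|=n^{o(1)}$ and the following holds. If $\sigma>0$ and $E\exp(|h_I|^a)<\infty$ for some $a>0$, then the expectation in (3) tends to zero, and*
$$\sup_{\beta\in\Lambda}|\Delta_n(\beta)|=O(n^{-k})$$
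*for every $k$ and every compact $\Lambda\subset(0,1)\setminus\{1/2\}$.*

**Remark 2.1.** By (3), $q_W(\beta)=U_n+m\sigma\Phi^{-1}(\beta)/\sqrt n+o_p(n^{-1/2})$. Thus the interval $[q_W(\alpha),q_W(1-\alpha)]$ agrees to first order with the usual one, while both of its tail probabilities are correct to $O(n^{-k})$.

**Remark 2.2.** The limit $q_W(\beta)$ is a non-random function of $(X_1,\dots,X_n)$, but it depends on the order of the observations. This is what permits (2) for lattice data.

**Remark 2.3.** The theorem concerns exact conditional quantiles and is asymptotic. Its constants are large, and we make no claim for moderate $n$. We do not know whether the weights can be taken non-negative, or whether levels near $1/2$ can be included in (2).

### 2.2. Exchangeable weights

Weights are *exchangeable* if their joint law is unchanged by permutations of $\{1,\dots,n\}$. Let $F_1,F_2,F_3$ be the laws of $(X^\circ+X')/\sqrt2$, where $X^\circ$ is standard normal and $X'$ is an independent normal, Laplace or exponential variable, respectively, standardized to mean zero and variance one.

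**Theorem 2.2.** *Let $h(x_1,\dots,x_m)=(x_1+\dots+x_m)/m$, and let $\Lambda\subset(1/2,1)$ be an interval of positive length. For every sequence of exchangeable weights,*
$$\liminf_{n\to\infty}\ \sqrt n\max_{F\in\{F_1,F_2,F_3\}}\ \sup_{\beta\in\Lambda}|\Delta_n(\beta)|>0 .$$

**Remark 2.4.** No moment, sign or consistency condition is placed on the weights. The order $n^{-1/2}$ is sharp, since Efron's percentile method attains it for these distributions [9]. Replacing $W$ by $1+c(W-1)$ shows that the theorem also covers rescaled and reflected percentile limits.

## 3. Edgeworth expansions of every order for a weighted U-statistic

A small deterministic change of weights removes the need for any smoothness condition. Fix $k$. Given $N$, let $a_1,\dots,a_{N'}$ be a list that contains each of the numbers
$$\pm2^{-l},\qquad 0\le l\le\lceil k\log_2N\rceil,$$
exactly $\lceil N^{1/3}\rceil$ times. Then $\sum a_j=0$ and $N'=O(N^{1/3}\log N)$.

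For $N+N'$ observations, let $\bar h_j$ be the average of $h_I$ over the sets $I$ consisting of $N+j$ and $m-1$ elements of $\{1,\dots,N\}$. Define
$$\widetilde U=U_N+\frac mN\sum_{j=1}^{N'}a_j\bar h_j,\qquad V=\frac{\sqrt N(\widetilde U-\theta)}{m\sigma}. \tag{4}$$
Let $H_e$ be the monic Hermite polynomials, and put $\alpha_e=EH_e(V)/e!$.

**Theorem 3.1.** *There exist $\ell$ and $p$, depending only on $m$ and $k$, such that for every $M$, uniformly over $\mathcal H(p,M)$,*
$$\sup_x\left|P(V\le x)-\int_{-\infty}^x\Big(1+\sum_{e=1}^{\ell}\alpha_eH_e(y)\Big)\phi(y)\,dy\right|=O(N^{-k}).$$

Lahiri [15] and Shao, Xia and Zhang [21] avoid Cramér's condition by adding external noise. Decrouez and Hall [6] reduce lattice effects by splitting the sample unevenly. In (4), the last $N'$ observations act as the noise. They enter linearly once the others are fixed, which makes exact a conditioning device used in [2] and [22].

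## 4. Proofs of the theorems

By equivariance we assume $\theta=0$ and $\sigma=1$ in Sections 4.1 and 4.2. Constants $C$ do not depend on the sample size and may change from line to line. Unless a particular kernel is being considered, bounds are uniform over $\mathcal H(p,M)$.

Write the Hoeffding decomposition as
$$h(x_1,\dots,x_m)=\sum_{\emptyset\ne J\subset\{1,\dots,m\}}h_{|J|}(x_J),$$
where $h_1=g$ and each $h_r$ has mean zero in every argument. Applying the Burkholder and Minkowski inequalities $r$ times gives the standard bound
$$\Big\|\sum_{|J|=r}c_Jh_r(X_J)\Big\|_q\le C\Big(\sum_Jc_J^2\Big)^{1/2}\|h_r\|_q,\qquad q\ge2. \tag{5}$$

### 4.1. Proof of Theorem 3.1

Put $\kappa=2k+2$, and write $V=L+D$ with
$$L=N^{-1/2}\Big(\sum_{i\le N}g(X_i)+\sum_ja_jg(X_{N+j})\Big).$$
By (5), $\|\bar h_j-g(X_{N+j})\|_p=O(N^{-1/2})$. Since $N'=o(\sqrt N)$, we also have $\|D\|_p=O(N^{-1/2})$ and $EL^2=1+O(N^{-1/2})$.

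First let $N^{2/5}\le|t|\le N^k$. Given $X_1,\dots,X_N$, the $\bar h_j$ are i.i.d. For large $p$, outside an event of probability $O(N^{-\kappa})$, the conditional $L^3$ distance between $\bar h_j$ and $g(X_{N+j})$ is at most $1/2$. The conditional variance of $\bar h_j$ is then at least $1/4$, and its third absolute moment is bounded. Hence its conditional characteristic function has modulus at most $e^{-y^2/16}$ for $y$ in a fixed neighbourhood of zero.

Choose $l$ with $2^{-l}|t|/\sqrt N\in[N^{-1/10},2N^{-1/10}]$, and use only the indices with $a_j=2^{-l}$. This gives
$$|Ee^{itV}|\le\exp(-N^{2/15}/16)+O(N^{-\kappa})=O(N^{-\kappa}).$$

Next let $|t|\le N^{2/5}$. Taylor's formula yields
$$Ee^{itV}=\sum_{r<10\kappa}\frac{(it)^r}{r!}E(D^re^{itL})+O(N^{-\kappa}).$$
The variable $D^r$ is a sum of functions of at most $rm$ observations each. Its Hoeffding decomposition therefore has the form $\sum_{|J|\le rm}\psi_J$, with $\|\psi_J\|_2\le\|D^r\|_2\le C$. If $L_J$ is the part of $L$ indexed by $J$, then
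$$E(D^re^{itL})=\sum_{|J|\le rm}E(\psi_Je^{itL_J})\,Ee^{it(L-L_J)} .$$
The number of terms is bounded by a fixed power of $N$.

For $\log N\le|t|\le N^{2/5}$, the last factor has modulus at most $e^{-t^2/4}$, so again $Ee^{itV}=O(N^{-\kappa})$. For $|t|\le\log N$, expanding $e^{itL_J}$ approximates the first factor by a polynomial in $t$. The cumulant expansion approximates the second factor by $e^{-t^2/2}$ times a polynomial. Both errors can be made smaller than any prescribed power of $1/N$, with degrees and moment requirements depending only on that power.

Consequently there is a polynomial $Q$, of degree at most some $\ell=\ell(m,k)$, such that
$$Ee^{itV}=e^{-t^2/2}Q(t)+O(N^{-\kappa}) \tag{6}$$
for $|t|\le\log N$. Since $Q$ is bounded on $[-1,1]$, its coefficients are bounded. Thus (6) holds for all $|t|\le N^k$.

It remains to identify $Q$. The function $f(t)=e^{t^2/2}Ee^{itV}-Q(t)$ is $O(N^{-\kappa})$ on $[-1,1]$, and $f^{(2\ell)}$ is bounded there if $p\ge2\ell$. Its Taylor polynomial of degree $2\ell-1$ is therefore $O(N^{-\kappa})$ for $|t|\le N^{-\kappa/(2\ell)}$. It follows that $f^{(e)}(0)=O(N^{-\kappa/2})$ for $e\le\ell$.

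The Taylor coefficients of $e^{t^2/2}Ee^{itV}$ are $i^e\alpha_e$. Hence
$$\Big|Ee^{itV}-e^{-t^2/2}\sum_{e=0}^\ell\alpha_e(it)^e\Big|\le C\min(|t|,N^{-k-1}),\qquad |t|\le N^k .$$
By Esseen's smoothing inequality [20], the distance between the two distribution functions is at most a constant times the integral of this bound against $dt/|t|$, plus $O(N^{-k})$. This proves the theorem. ∎

### 4.2. Proofs of Theorem 2.1 and Corollary 2.1

We start from Student's interval based on $d+1$ independent batches, whose higher-order coverage was studied by He and Lam [12]. This interval is itself a percentile interval for suitable weights. Its coverage error is a combination of moments of the kernel, indexed by graphs. We perturb the law of the weights so that each such moment can be cancelled separately at every level.

**Step 1. Graphs.** A *graph* $G$ consists of finitely many vertices and edges. Each edge is a set of between $1$ and $m$ vertices, edges may be repeated, and no vertex is isolated. The empty graph is allowed, and isomorphic graphs are identified. Let $v(G)$ and $e(G)$ count the vertices and edges. With $J$ running over the edges, put
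$$|G|=\sum_J(|J|-\tfrac12),\qquad \operatorname{ord}G=2|G|-2v(G)=\sum_{\text{vertices }x}(\deg x-2)+\sum_J(|J|-1).$$
Attach independent observations to the vertices, and set
$$t(G)=t(G;h)=E\prod_Jh_{|J|}(X_J).$$

This vanishes unless every vertex has degree at least two, in which case we call $G$ a *diagram*. The *trivial* diagram has one vertex and two singleton edges. Its order is $0$ and its value is $\sigma^2=1$. A diagram is *reduced* if none of its components is trivial. For reduced diagrams,
$$e(G)\le3\operatorname{ord}G . \tag{7}$$
Indeed, a vertex of degree $j\ge3$ carries at most $3(j-2)$ singleton edges. Every other singleton edge shares a vertex of degree two with a larger edge. An edge of size $r\ge2$, together with such singletons, accounts for at most $r+1\le3(r-1)$ edges.

For a sample of size $O(u)$, a *graph sum of scale $u$* is a statistic
$$u^{-|G|}\sum_i c(i)\prod_Jh_{|J|}(X_{i(J)}). \tag{8}$$
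Here $G$ is a fixed graph, and $i$ runs over the maps from vertices to sample indices that are injective on each edge. The numbers $c(i)$ are bounded uniformly in $u$ and do not depend on $(h,F)$ or on the data.

**Step 2. The weights.** Put
$$\eta=\min\{1/12,\ \varepsilon/(20m)\},\qquad \delta=n^{-\eta},\qquad u=\lfloor n\delta^{10}\rfloor,\qquad K=\lceil2k/\eta\rceil .$$
Then $u^{-1/2}=O(\delta)$ and $\delta^{K/2}\le n^{-k}$. Until Step 7, fix an odd integer $d\ge K^3+8K$ and a compact interval $\Lambda\subset(1/2,1)$. Constants may depend on $d$ and $\Lambda$, but the required moment order $p$ will not.

Divide the sample into the following disjoint parts, leaving $o(n)$ observations unused:

- $d+1$ *batches* of size $N+N'$ as in Section 3, with $N\sim n/(d+1)$;
- one *pilot block* of size $u$;
- $2m+2$ *balancing blocks* of size $u$.

*The batches.* Let $\widetilde U_0,\dots,\widetilde U_d$ be the statistics (4) of the batches, and let $V_l=\sqrt N\widetilde U_l/m$. Apply a fixed orthogonal transformation to $(V_0,\dots,V_d)$ to obtain
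$$Z=(d+1)^{-1/2}\sum_lV_l$$
and a vector $B\in\mathbb R^d$ of contrasts. Put $S=|B|/\sqrt d$.

*The pilot block.* For a set $J$ of at most $m$ pilot indices, let $\bar h(J)$ be the average of $h_I$ over the sets $I\supset J$ within the block. Define
$$\hat h_r(J)=\sum_{J'\subset J}(-1)^{r-|J'|}\bar h(J')\quad(|J|=r\ge1),$$
$$\hat t(G)=u^{-v(G)}\sum_{i\text{ injective}}\prod_J\hat h_{|J|}(i(J)).$$
By (5), $\|\hat h_r(J)-h_r(X_J)\|_p=O(u^{-1/2})$. In particular, $E\hat t(G)=t(G)+O(\delta)$ for bounded kernels.

Let $\xi_i$ be independent uniform variables on $[0,1]$, independent of the data. For a bounded symmetric kernel $w$ on $[0,1]^m$ with Hoeffding components $w_r$, set
$$T_w=\sum_{r=1}^mu^{1/2-r}\sum_{|J|=r}w_r(\xi_J)\hat h_r(J).$$
Expand $T_w^e$, and classify the $e$-tuples of sets by the graph that they form. This gives
$$E^*T_w^e=\sum_{G:\,e(G)=e}\nu_G\,t(G;w)\,u^{-\operatorname{ord}G/2}\,\hat t(G),$$
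where the sum is over diagrams and the $\nu_G$ are positive combinatorial constants. In particular, $E^*T_w=0$.

Let $\mathcal G$ be the finite set of reduced diagrams with fewer than $K$ edges. By Lemma A.2, the functions $t(G;\cdot)$ are linearly independent. Hence there are a finite set $\Omega$ of bounded kernels and numbers $\lambda_G(w)$, all independent of $n$, such that for $G\in\mathcal G$ and $0\le e<K$,
$$\sum_{w\in\Omega}\lambda_G(w)\frac{E^*(-T_w)^e}{e!}=\mathbf 1\{e=e(G)\}\,u^{-\operatorname{ord}G/2}\,\hat t(G). \tag{9}$$
We write
$$\hat v=\sum_{w\in\Omega}E^*T_w^2,\qquad \omega(G)=\delta^{e(G)}u^{-\operatorname{ord}G/2}.$$

*The balancing blocks.* For fixed $(w,\xi)$, the statistic $T_w$ has mean zero and variance $\sum_rv_r(w,\xi)Eh_r^2$, with coefficients independent of $(h,F)$. Consider the mean of $(v_1,\dots,v_m)$ over $\xi$ and a uniformly chosen $w\in\Omega$. By Carathéodory's theorem, it is a convex combination, with coefficients $p_0,\dots,p_m$, of the values at $m+1$ fixed pairs $(w,\xi)$.

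Evaluate the statistic belonging to the $l$th pair on two balancing blocks of its own, obtaining $T^{(l)}$ and $T'^{(l)}$. Put
$$A=\delta^{3/2}\Big(\frac{|\Omega|(d+1)}{2(d-1)}\Big)^{1/2}\sum_{l=0}^m\sqrt{p_l}\,(T^{(l)}-T'^{(l)}).$$
Then $A$ is a function of the data alone, is symmetrically distributed, and satisfies
$$\|A\|_p=O(\delta^{3/2}),\qquad EA^2=\frac{d+1}{d-1}\,\delta^3E\hat v . \tag{10}$$

*The mixing law.* Let $f_0$ be the spherical Student density on $\mathbb R^d$ with $d$ degrees of freedom. Its one-dimensional marginal distribution function $Q_0$ is that of $t_d$. Choose $0<x_-<x_+$ with $Q_0^{-1}(\Lambda)\subset(x_-,x_+)$.

By Lemma A.3 there is a radial function $f_1$ with $0\le f_1\le f_0$ that is bounded away from zero on $x_-\le|y|\le x_+$. Its marginal distribution function $Q_1$ has $K$ bounded derivatives, and $Q_1'''=0$ on $(x_-,x_+)$.

Let $\mathcal C$ be the set of sequences, indexed by $n$, of smooth functions on $(0,\infty)$ such that the functions and each of their derivatives are bounded on compact sets, uniformly in $n$. Take any $c_G\in\mathcal C$, $G\in\mathcal G$; they will be chosen in Step 6.

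Integrate $c_G$ a total of $e(G)$ times and multiply by a fixed cutoff. This gives a smooth function $C_G$, compactly supported in $(x_-,x_+)$, with $C_G^{(e(G))}=c_G$ on a fixed neighbourhood of $Q_0^{-1}(\Lambda)$. By Lemma A.3 there is a radial function $f_G$ with marginal $C_G'(|x|)$ and $|f_G|\le Cf_1$. It has integral zero, and its marginal distribution function equals $C_G$ on $(0,\infty)$.

Now draw a pair $(Y,\zeta)$ from the following mixture. Within each branch, $Y\in\mathbb R^d$ and $\zeta$ are independent.

| Branch | Sub-density of $Y$ | $\zeta$ |
|---|---|---|
| 1 | $f_0-f_1$ | $\pm\delta^{3/2}\lvert\Omega\rvert^{1/2}T_w$, with the sign and $w$ chosen uniformly |
| 2, one for each $w\in\Omega$ | $\delta f_1+\delta^2\sum_{G\in\mathcal G}\lambda_G(w)f_G$ | $\delta T_w$ |
| 3 | $(1-\delta\lvert\Omega\rvert)f_1$ | $0$ |

For large $n$ these sub-densities are non-negative, and their total mass is one. Finally, set
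$$U_W=\frac1{d+1}\sum_{l=0}^d\widetilde U_l+\frac m{\sqrt{(d+1)N}}\Big(A+\frac{\langle Y,B\rangle}{\sqrt d}+\zeta\Big). \tag{11}$$
This is a linear combination of the $h_I$. Its coefficients sum to one, are independent of the data, and have a law that does not depend on $(h,F)$. So it is of the form (1).

The coefficient of each $h_I$ in $T_w$ is $O(u^{1/2-m})$. Therefore
$$\max_I|W_I|\le C(1+|Y|+\delta^{-10m}),\qquad E\max_I|W_I|=O(n^{\varepsilon/2}). \tag{12}$$

**Step 3. The bootstrap quantile.** Let $\mathcal E$ be the event that $|A|\le\delta$ and $\max_{r,J}|\hat h_r(J)|\le\delta^{-1/8}$. For large $p$, its complement has probability $O(n^{-2k})$. In this step we work on $\mathcal E\cap\{S\ge\delta^{1/8}\}$. There, (5) applied to the $\xi_i$ gives
$$E^*|\delta T_w/S|^K=O(\delta^{3K/4}).$$

In each branch, $\langle Y,B\rangle/\sqrt d$ has the conditional law of $SY_1$. Expand the marginal distribution function of each branch in powers of $\zeta/S$. Using (9) and $Q_1'''=0$, we obtain, for $y$ near $Q_0^{-1}(\Lambda)$,
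$$P^*\{\langle Y,B\rangle/\sqrt d+\zeta\le Sy\}=Q_0(y)+R(y,S)+O(n^{-k}), \tag{13}$$
where
$$\begin{aligned}R(y,s)={}&\frac{\delta^3\hat v\,Q_0''(y)}{2s^2}+\sum_{\substack{4\le e<K\\ e\text{ even}}}\frac{\delta^{3e/2}|\Omega|^{e/2-1}Q_0^{(e)}(y)}{e!\,s^e}\sum_{w\in\Omega}E^*T_w^e\\&+\delta^2\sum_{G\in\mathcal G}c_G(y)s^{-e(G)}\omega(G)\hat t(G).\end{aligned} \tag{14}$$

The function $R(\cdot,S)$ and each of its derivatives are $O(\delta)$. Let $x=Q_0^{-1}(\beta)$ with $\beta\in\Lambda$. Expand in $\tau$ the solution $y$ of $Q_0(y)+\tau R(y,S)=\beta$ that lies near $x$. By Lagrange's formula for the Taylor coefficients, the solution at $\tau=1$ is $x+\rho(x,S)+O(\delta^K)$, where
$$\rho(x,s)=\sum_{j=1}^{K-1}\frac{(-1)^j}{j!}\Big(\frac1{Q_0'(x)}\frac\partial{\partial x}\Big)^{j-1}\frac{R(x,s)^j}{Q_0'(x)}. \tag{15}$$
Since $Q_0'$ is bounded away from zero near $x$, (11) and (13) imply
$$\frac{\sqrt{(d+1)N}}m\,q_W(\beta)=Z+A+S\{x+\rho(x,S)+O(n^{-k})\}. \tag{16}$$
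The same formula holds for the largest $\beta$-quantile.

**Step 4. The coverage probability.** Condition on the pilot and balancing blocks. They are independent of $V_0,\dots,V_d$, and $\rho$ becomes a polynomial in $1/s$ of degree less than $K^2$.

Consider the set $\{S<\delta^{1/8}\}$ and the two sets
$$\{S\ge\delta^{1/8},\ -Z\le A+S(x+\rho(x,S)\pm Cn^{-k})\}.$$
They are semialgebraic subsets of $\mathbb R^{d+1}$ of bounded complexity. Each therefore meets every line in a bounded number of intervals. So we may replace the laws of the $V_l$, one at a time, by the signed measure of Theorem 3.1, at a total cost $O(n^{-k})$.

The resulting product measure assigns mass $\Psi(z,s)\,ds$ to $\{-Z\le z,\ S\in ds\}$, where
$$\Psi(z,s)=\Phi(z)\mu(s)+\sum_l\alpha_l'\Psi_l(z,s),\qquad \mu(s)=\text{const}\cdot s^{d-1}e^{-ds^2/2}.$$
The sum is finite, and each $\alpha_l'$ is a non-empty product of the numbers $\alpha_1,\dots,\alpha_\ell$. The $\Psi_l$ are fixed functions. They and their $z$-derivatives are bounded by $C(1+s)^C\mu(s)$. In particular, $P(S<\delta^{1/8})=O(n^{-k})$.

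On $\mathcal E$ and for $s\ge\delta^{1/8}$, we have $A+s\rho=O(\delta(1+s))$. Taylor's formula in $z$ now gives, uniformly for $\beta\in\Lambda$,
$$\Delta_n(\beta)=\mathrm{Err}_c(x)+O(n^{-k}), \tag{17}$$
where
$$\mathrm{Err}_c(x)=\sum_{j<K}\frac1{j!}\int_0^\infty E\{A+s\rho(x,s)\}^j\,(\partial_z^j\Psi)(sx,s)\,ds-Q_0(x). \tag{18}$$
Two restrictions have been removed in (18). The restriction $s\ge\delta^{1/8}$ costs $O(\delta^K)$, because only powers $s^{-e}$ with $e<K^3$ occur and $d\ge K^3+8K$. The restriction to $\mathcal E$ costs $O(n^{-k})$, by the Cauchy–Schwarz inequality.

Formulas (14), (15) and (18) define $\mathrm{Err}_c(x)$ for every $x>0$.

**Step 5. The form of the error.** Let $\mathcal R$ consist of the expressions
$$\sum_Gb_G(x)\,\omega(G)\,t(G),$$
where $G$ runs over a finite set of reduced diagrams not depending on $n$, and the $b_G\in\mathcal C$ do not depend on $(h,F)$. Since $\omega$ and $t$ are multiplicative over disjoint unions, $\mathcal R$ is a ring. We claim that, for every choice of the $c_G$,
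$$\mathrm{Err}_c\in\delta^2\mathcal R . \tag{19}$$

We first show that $\alpha_e\in\delta^2\mathcal R$ for $e\ge1$. The statistic $V$ is a finite sum of graph sums of scale $N$; the part of $\bar h_j$ not involving $X_{N+j}$ cancels because $\sum a_j=0$. By Lemma A.1,
$$\alpha_e=\sum_Gb_GN^{-\operatorname{ord}G/2}t(G)$$
with bounded $b_G$. For non-empty $G$, (7) gives
$$N^{-\operatorname{ord}G/2}\le C\delta^{5\operatorname{ord}G}u^{-\operatorname{ord}G/2}\le C\delta^2\omega(G).$$
For any one bounded kernel, the moments of $V$ differ from the normal moments by $O(N^{-1/2})$. Hence $b_\emptyset=O(N^{-1/2})=O(\delta^2)$, as required.

Next let $\mathcal A$ be the algebra spanned over $\mathcal C$ by the terms $\delta^e\Sigma$, where $\Sigma$ is a graph sum of scale $u$ with $e$ edges. By Lemma A.1, expectations of elements of $\mathcal A$ lie in $\mathcal R$. The same lemma shows that $\mathcal A$ contains $\omega(G)\hat t(G)$, $\delta^eE^*T_w^e$ and $\delta^{-1/2}A$.

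As a polynomial in $1/s$, the first term of (14) has its coefficient in $\delta\mathcal A$. All the other terms have coefficients in $\delta^2\mathcal A$. Since $Q_0''/Q_0'=-(d+1)x/(d+x^2)$, it follows that, coefficientwise,
$$\rho(x,s)\equiv\frac{\delta^3\hat v\,(d+1)x}{2s^2(d+x^2)}\pmod{\delta^2\mathcal A}.$$

The variable $A$ is symmetric and independent of $\rho$, so its odd powers drop out of (18). Also $\int\Phi(sx)\mu(s)\,ds=Q_0(x)$. Modulo $\delta^2\mathcal R$, only two terms remain:
$$\frac x2\left\{\frac{(d+1)\delta^3E\hat v}{d+x^2}\int_0^\infty s^{-1}\phi(sx)\mu(s)\,ds-EA^2\int_0^\infty s\,\phi(sx)\mu(s)\,ds\right\}.$$
The second integral is $(d-1)/(d+x^2)$ times the first. By (10), the expression vanishes for every $x$. This proves (19).

**Step 6. Choice of the functions $c_G$.** We show by induction on $j=2,\dots,K$ that the $c_G$ can be chosen, independently of $(h,F)$, so that
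$$\mathrm{Err}_c\in\delta^j\mathcal C\quad\text{for each bounded kernel with }\sigma=1. \tag{20}$$
For $j=2$ this holds with $c=0$, by (19).

Suppose that (20) holds for some $j$, and write $\mathrm{Err}_c=\delta^2\sum_Gb_G\,\omega(G)t(G)$. By Lemma A.2, there are finitely many bounded kernels with $\sigma=1$ for which the matrix $(t(G;h))$ is invertible. Therefore
$$\delta^2\omega(G)b_G\in\delta^j\mathcal C\quad\text{for every }G. \tag{21}$$
If $j<K$, define
$$c_G'=c_G+\frac{b_G}{\gamma_{e(G)}}\quad(G\in\mathcal G),\qquad \gamma_e(x)=\frac1{Q_0'(x)}\int_0^\infty s^{1-e}\phi(sx)\mu(s)\,ds>0 .$$
These functions belong to $\mathcal C$, so they are admissible in Step 2.

Fix a bounded kernel. Expression (18) is the expectation of a polynomial, with coefficients in $\mathcal C$, in the following quantities: $A$, the $\alpha_e$, the coefficients of $R$ as a polynomial in $1/s$, and their $x$-derivatives. All of these are $O(\delta)$ in every $L^q$, locally uniformly in $x$.

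Passing from $c$ to $c'$ changes only the coefficients of $R$ and their derivatives. By (21), the changes are $O(\delta^j)$. Thus, modulo $\delta^{j+1}\mathcal C$, the only term of (18) that changes is the linear one,
$$-\frac1{Q_0'(x)}\int_0^\infty s\,ER(x,s)\,\phi(sx)\mu(s)\,ds .$$
Since $E\hat t(G)=t(G)+O(\delta)$, we conclude that
$$\mathrm{Err}_{c'}-\mathrm{Err}_c\equiv-\delta^2\sum_{G\in\mathcal G}b_G\,\omega(G)t(G)\pmod{\delta^{j+1}\mathcal C}.$$
Reduced diagrams outside $\mathcal G$ satisfy $\omega(G)\le\delta^K$. Hence $c'$ satisfies (20) with $j+1$ in place of $j$.

For the final choice of $c$, (21) holds with $j=K$. The number of edges in any connected component of the diagrams that occur is bounded in terms of $\ell$ and $K$. Hölder's inequality therefore bounds their values $t(G)$ on $\mathcal H(p,M)$, for a $p$ that depends only on $m,k,\varepsilon$. By (17), this proves (2) for the fixed interval $\Lambda$.

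The argument from (16) onward applies equally to the largest quantile and to strict inequalities. Applying it to $-h$ gives (2) for $1-\Lambda$ as well.

**Step 7. Letting $d$ grow.** For fixed $d$, the average of the $\widetilde U_l$ is $U_n+o_p(n^{-1/2})$, and $A$ and $\zeta$ are $o_p(1)$. The law of $Y$ tends to $f_0$ in total variation, and $dS^2$ converges in law to $\chi^2_d$. All this is uniform over $\mathcal H(p,M)$. Hence the upper limit of the left side of (3) is at most a number $\epsilon_d$, independent of $M$, with $\epsilon_d\to0$ as $d\to\infty$.

Carry out the construction with $k+1$ in place of $k$, for each admissible $d$, with $\Lambda_d=[1/2+1/d,\,1-1/d]$. There is an increasing sequence $n_d$ such that the following hold for $n\ge n_d$, throughout $\mathcal H(p,d)$:

- the coverage error on $\Lambda_d\cup(1-\Lambda_d)$ is at most $n^{-k}$;
- the expectation in (3) is at most $\epsilon_d+1/d$;
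- $E\max_I|W_I|\le n^\varepsilon$, by (12).

For each $n$, use the largest $d$ with $n_d\le n$, and take $W\equiv1$ if there is none. This proves Theorem 2.1.

For Corollary 2.1, apply the theorem with order $k+1$ and $\varepsilon=1/k$, and call the moment order $p_k$. We may assume $p_k\ge k$. Make the same diagonal choice over $k$, using the classes $\mathcal H(p_k,e^{p_k})$. If $E\exp(|h_I|^a)<\infty$, then $\|h_I\|_p=O(p^{1/a})$, so $(h,F)$ belongs to these classes for all large $k$. ∎

### 4.3. Proof of Theorem 2.2

Suppose that, along a subsequence, the coverage error on $\Lambda$ is $o(n^{-1/2})$ for all three distributions. We work along this subsequence.

Let $\overline W_i$ be the average of $W_I$ over $I\ni i$, and put
$$a_i=\frac{\overline W_i-1}{\sqrt n},\qquad s^2=\sum a_i^2,\qquad L=\sum a_iX_i,\qquad Z=-\frac1{\sqrt n}\sum X_i .$$
The vector $a$ is exchangeable, $\sum a_i=0$, and $\sqrt n\,U_W=L-Z$. Write
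$$\hat D(x)=P^*(L\le x),\qquad D(x)=E\hat D(x),\qquad D_Z(x)=P(Z\le x).$$
For every value of $W$, the statistic $U_W$ has a density. Hence the coverage probability at level $\beta$ lies between $P\{\hat D(Z)<\beta\}$ and $P\{\hat D(Z)\le\beta\}$.

**Step 1. Concentration.** We first prove
$$\sup_x\operatorname{Var}\hat D(x)\le C/n . \tag{22}$$
Put $b=a/s$ when $s>0$, and $b=0$ otherwise. Weights with $s=0$ contribute a constant to $\hat D(x)$ and can be ignored. Exchangeability and $\sum b_i=0$ show that $E^*bb^{\mathsf T}$ has norm at most $1/(n-1)$. Consequently, for an independent copy $b'$ and any variable $c$ with $|c|\le1$,
$$E^*\langle b,b'\rangle^2\le\frac1{n-1},\qquad |E^*(cb)|^2\le\frac1{n-1}. \tag{23}$$

Write the sample as $(X^\circ+X')/\sqrt2$, with $X^\circ$ a standard normal vector. Then $L\le x$ means $\langle b,X^\circ\rangle\le y$, where $y=\sqrt2x/s-\langle b,X'\rangle$. Let $c_j(y)$ be the coefficients of $\mathbf 1_{(-\infty,y]}$ in the orthonormal Hermite basis, so that $\sum_jc_j(y)^2\le1$. Let $(b',y')$ come from an independent copy of the weights. Mehler's formula gives
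$$\operatorname{Var}(\hat D(x)\mid X')=E^*\sum_{j\ge1}c_j(y)c_j(y')\langle b,b'\rangle^j\le\frac2{n-1}.$$
Here we used the second bound in (23) for $j=1$ and the first for the remaining terms.

The conditional mean $E^*\Phi(y)$ has gradient $-E^*(\phi(y)b)$ with respect to $X'$. Products of standardized normal, Laplace or exponential laws satisfy the Poincaré inequality $\operatorname{Var}\psi\le4E|\nabla\psi|^2$; see [4]. Together with (23), this proves (22).

The function $\hat D$ is determined by $X'$ and the centred coordinates of $X^\circ$. Given these, $Z$ is normal with variance $1/2$. Separating the event $|Z|>n^{1/3}$, we obtain
$$E\{\hat D(Z)-D(Z)\}^2=O(n^{-2/3}). \tag{24}$$

Let $\chi$ be a smooth distribution function whose density is supported on a compact subinterval of $\Lambda$. Our assumption gives
$$E\chi(\hat D(Z))=\int\chi'(\beta)(1-\beta)\,d\beta+o(n^{-1/2}).$$
Expanding $\chi$ about $D(Z)$ and using (24), we find
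$$\int\chi'(\beta)\{\beta-D_Z(D^{-1}(\beta))\}\,d\beta+\Gamma_n=o(n^{-1/2}), \tag{25}$$
where
$$\Gamma_n=E\big[\chi'(D(Z))\{\hat D(Z)-D(Z)\}\big].$$
We use (25) for two functions $\chi$ whose densities have disjoint supports.

**Step 2. The normal case forces $s$ to be nearly one.** Under $F_1$ we have $\Gamma_n=0$, $D_Z=\Phi$ and $D(x)=E\Phi(x/s)$ for $x>0$. By (25) and the mean value theorem, there are points $x_{1n},x_{2n}$ in two fixed disjoint compact subintervals of $(0,\infty)$ at which $D-\Phi=o(n^{-1/2})$. Lemma A.4 yields
$$E\min\{1,(s^2-1)^2\}=o(n^{-1/2}).$$

From now on, condition the weights on $1/2\le s\le2$. This preserves exchangeability and changes $\hat D$ uniformly by $o(n^{-1/2})$, so (25) remains valid. Taylor's formula for $\Phi(x_{1n}/s)$ then gives
$$E(s^2-1)^2=o(n^{-1/2}),\qquad E(s^2-1)=o(n^{-1/2}). \tag{26}$$

**Step 3. The Laplace case excludes large weights.** Under $F_2$,
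$$D(x)=E\Phi(x/\sqrt v),\qquad v=\sum a_i^2(1+E_i)/2,$$
where the $E_i$ are independent standard exponential variables. Also $D_Z=\Phi+O(1/n)$.

Given $a$, the variable $v$ has mean $s^2$, variance $\frac14\sum a_i^4$, and fourth central moment at most $C(\sum a_i^4)^2$. The Paley–Zygmund inequality therefore gives
$$E\sum a_i^4\le CE\min\{1,(v-s^2)^2\}.$$
By (24), $\Gamma_n\to0$. The argument of Step 2, together with (26), now shows that
$$E\sum a_i^4\le C\max_\chi|\Gamma_n|+o(n^{-1/2}), \tag{27}$$
the maximum being over our two functions $\chi$. In particular, $\sum|a_i|^3\to0$ in probability.

This allows us to evaluate $\Gamma_n$ under each of the three laws. Let $\kappa_3=EX_1^3$ and $\mathcal K(t)=\log Ee^{itX_1}$. In each case $\mathcal K$ has bounded derivatives of orders two to four, and $\operatorname{Re}\mathcal K(t)\le-t^2/4$.

Given $a$, consider the ratio of the joint characteristic function of $(L,Z)$ at $(t,z)$ to the product of the marginal ones. Since $\sum a_i=0$, its logarithm is
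$$\sum_i\int_0^{-z/\sqrt n}\{\mathcal K'(ta_i+y)-\mathcal K'(y)\}\,dy=-\frac{\kappa_3s^2(it)^2(iz)}{2\sqrt n}+O\Big(\frac{t^2z^2}n+\frac{|t|^3|z|}{\sqrt n}\sum|a_i|^3\Big).$$
Both characteristic functions are bounded in modulus by $e^{-t^2/16-z^2/4}$. Apply Fourier inversion, integrate in the first variable, and average over $a$ by bounded convergence. Uniformly in $x$, this gives
$$\{P(L\le x\mid Z=x)-D(x)\}D_Z'(x)=\frac{\kappa_3x^2\phi^2(x)}{2\sqrt n}+o(n^{-1/2}).$$
Since $D\to\Phi$ uniformly,
$$\sqrt n\,\Gamma_n\to\frac{\kappa_3}2\int\chi'(\Phi(x))\,x^2\phi^2(x)\,dx . \tag{28}$$
Under $F_2$ we have $\kappa_3=0$. Hence (27) improves to
$$E\sum a_i^4=o(n^{-1/2}). \tag{29}$$

**Step 4. The exponential case gives a contradiction.** Under $F_3$ we have $\kappa_3\ne0$. The same bounds on $\mathcal K$, together with $(\sum|a_i|^3)^2\le s^2\sum a_i^4$, give
$$P(L\le x\mid a)=\Phi(x/s)-\frac{\kappa_3\sum a_i^3}{6s^3}H_2(x/s)\phi(x/s)+O\Big(\sum a_i^4\Big).$$
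The corresponding formula holds for $Z$, whose coefficients are all $-n^{-1/2}$. Put $B_n=1+\sqrt n\,E\sum a_i^3$. By (26), (29) and the Cauchy–Schwarz inequality,
$$D(x)-D_Z(x)=-\frac{\kappa_3B_n}{6\sqrt n}(x^2-1)\phi(x)+o(n^{-1/2}).$$

Substitute $\beta=D(x)$ in (25). Using (28) and the uniform convergence $D'\to\phi$, we get
$$B_n\left\{\int\chi'(\Phi(x))(x^2-1)\phi^2(x)\,dx+o(1)\right\}=3\int\chi'(\Phi(x))\,x^2\phi^2(x)\,dx+o(1).$$
Thus $3/B_n$ converges to a weighted average of $1-x^{-2}$ over $\Phi^{-1}(\operatorname{supp}\chi')$. The function $1-x^{-2}$ is strictly increasing on $(0,\infty)$, so our two choices of $\chi$ give different limits. But $B_n$ does not depend on $\chi$. This contradiction proves the theorem. ∎

## Appendix. Auxiliary lemmas

The notation in the first two lemmas is that of Section 4.2.

**Lemma A.1.** *Let $\theta=0$ and $\sigma=1$.*

*(a) A product of graph sums of scale $u$ is a graph sum of scale $u$, and the numbers of edges add.*

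*(b) If $E|h_I|^e<\infty$, the expectation of a graph sum with $e$ edges equals*
$$\sum_Gb_G\,u^{-\operatorname{ord}G/2}\,t(G),$$
*where $G$ runs over the reduced diagrams with $e(G)\le e$. The $b_G$ are bounded in $u$ and do not depend on $(h,F)$.*

*(c) On a block of size $u$, replacing every $h_r$ in (8) by $\hat h_r$ produces a finite sum of graph sums with the same number of edges.*

**Proof.** For (a), take the disjoint union of the graphs.

For (b), group the maps $i$ according to which vertices receive equal indices. Each pattern gives a quotient graph $G'$ with $|G'|=|G|$, and is shared by $O(u^{v(G')})$ maps. It therefore contributes a bounded multiple of $u^{-\operatorname{ord}G'/2}t(G')$. This is zero unless $G'$ is a diagram. Deleting trivial components changes neither the order nor the value.

For (c), insert the Hoeffding decomposition into the definition of $\hat h_r(J)$. This expresses it as a finite sum of terms
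$$u^{-l}\sum_{j_1,\dots,j_l}c\;h_{a+l}(X_{J_0},X_{j_1},\dots,X_{j_l}),$$
where $J_0\subset J$, $a=|J_0|$, $a+l\ge1$, and $c$ is a bounded function of the indices. Thus an edge of size $r$ is replaced by an edge that keeps $a$ of its vertices and has $l$ new ones. The normalization satisfies
$$u^{-(r-1/2)}u^{-l}=u^{-(a+l-1/2)}\,u^{-(r-a)} .$$
So there is a spare factor $u^{-1}$ each time a vertex is dropped from an edge. A vertex that becomes isolated has been dropped at least once, and its spare factor absorbs the summation over its index. ∎

The next lemma is a version of the linear independence of homomorphism densities; see Lovász [17]. The proof adapts the usual argument to degenerate components.

**Lemma A.2.** *As $G$ ranges over all diagrams, the functions $t(G;\cdot)$ are linearly independent on the bounded symmetric kernels on $[0,1]^m$, with the uniform distribution. Those with $G$ reduced remain linearly independent on the kernels with $\sigma=1$.*

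**Proof.** Suppose that $\sum b_Gt(G;\cdot)=0$ is a non-trivial finite relation. The zero kernel shows that $b_\emptyset=0$. Let $v$ be the smallest number of vertices of a diagram with $b_G\ne0$.

Take disjoint intervals $A_1,\dots,A_v$ of length $\tau$, and put $\varphi_a=\mathbf 1_{A_a}-\tau$. For real parameters $z_J$, $J\subset\{1,\dots,v\}$, consider the kernel with components
$$h_r(x_1,\dots,x_r)=\sum_{a_1,\dots,a_r\text{ distinct}}z_{\{a_1,\dots,a_r\}}\prod_{l=1}^r\varphi_{a_l}(x_l).$$
For $j\ge2$,
$$E\varphi_{a_1}\cdots\varphi_{a_j}=\tau\mathbf 1\{a_1=\dots=a_j\}+O(\tau^2).$$
Hence $t(G)=\tau^{v(G)}\{P_G(z)+O(\tau)\}$, where $P_G(z)=\sum_i\prod_Jz_{i(J)}$ and $i$ runs over the maps into $\{1,\dots,v\}$ that are injective on each edge.

Letting $\tau\to0$ gives $\sum_{v(G)=v}b_GP_G=0$. A monomial of $P_G$ that involves all $v$ labels comes from a bijection, and so determines $G$ up to isomorphism. Therefore $b_G=0$ whenever $v(G)=v$, a contradiction.

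Now take a relation among reduced diagrams that is valid when $\sigma=1$. Apply it to $\pm h/\sigma$, and separate the diagrams by the parity of $e(G)$. Multiply each part by $\sigma^q$, where $q$ has that parity and exceeds every $e(G)$. The quantity $\sigma^{q-e(G)}t(G)$ is the value of $G$ with $(q-e(G))/2$ trivial components added. We obtain a relation among distinct diagrams that is valid for all bounded kernels, so its coefficients vanish. ∎

The *marginal* of a function on $\mathbb R^d$ is its integral over the last $d-1$ coordinates.

**Lemma A.3.** *Let $d=2\nu+1\ge7$ and $0<x_-<x_+$.*

*(a) Let $\psi$ be smooth with compact support in $(x_-,x_+)$. Then $\psi(|x|)$ is the marginal of a radial function that is supported in $x_-<|y|<x_+$ and bounded by $C\|\psi\|_{C^\nu}$.*

*(b) There is a bounded, non-negative radial function with bounded support that is bounded away from zero on $x_-\le|y|\le x_+$. Its marginal has $\nu-2$ bounded derivatives and is affine on $(x_-,x_+)$.*

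**Proof.** The marginal of $f(|y|)$ is a positive constant times
$$\int_0^\infty f(r)(r^2-x^2)_+^{\nu-1}r\,dr . \tag{30}$$
In the variable $x^2$ this is a $\nu$-fold integral. So (a) holds with $f$ a constant multiple of $(-r^{-1}d/dr)^\nu\psi$.

For $x>0$, the derivative of (30) is a constant times
$$x\int_x^\infty f(r)(r^2-x^2)^{\nu-2}r\,dr .$$
For $f(r)=r^{1-2\nu}$, this expression is finite and, by scaling, independent of $x$. If $x_-<x<x_+$, it does not involve the values of $f$ below $x_-$. It involves the values above $x_+$ only through the finitely many moments
$$\int_{x_+}^\infty f(r)r^{2j+1}\,dr,\qquad 0\le j\le\nu-2 .$$

Set $f$ equal to zero below $x_-$ and above a large radius. This changes the moments arbitrarily little. They can be restored by adding a small polynomial on $[x_+,x_++1]$, which keeps $f$ non-negative. The smoothness of the marginal follows from (30). ∎

**Lemma A.4.** *Let $I_1$ and $I_2$ be disjoint compact intervals in $(0,\infty)$. There is a constant $C$ such that, for every random variable $v\ge0$ and all $x_i\in I_i$,*
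$$E\min\{1,(v-1)^2\}\le C\sum_{i=1}^2\big|E\Phi(x_i/\sqrt v)-\Phi(x_i)\big| .$$

**Proof.** Assume $x_1<x_2$, and put $\psi_i(v)=\Phi(x_i)-\Phi(x_i/\sqrt v)$. Then $\psi_i'>0$ on $(0,\infty)$, and the ratio
$$\frac{\psi_2'(v)}{\psi_1'(v)}=\frac{x_2}{x_1}\exp\Big(-\frac{x_2^2-x_1^2}{2v}\Big)$$
has a positive derivative. Let $\vartheta$ be its value at $v=1$.

The function $\psi_2-\vartheta\psi_1$ decreases on $[0,1]$ and increases on $[1,\infty)$. At $v=1$ it vanishes and has a positive second derivative. By compactness, it is at least $c\min\{1,(v-1)^2\}$, with $c>0$ and $\vartheta$ bounded, uniformly in $x_1$ and $x_2$. Taking expectations finishes the proof. ∎
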